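# Convex Federated Learning With Server Co-Training Under Arbitrary Upload Losses: Tight Smoothness-Independent Error Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—An edge server that holds auxiliary data can keep training while uploads from end devices are being lost. We determine how much this can achieve on every individual loss pattern. The objectives are smooth and convex, gradients are exact, and a minimizer lies within distance $D$ of the initial model. The root-mean-square gradient divergence of the devices is at most $\delta$, and the divergence of the auxiliary data is at most $\sigma\le\delta$. We give a co-training scheme with error $O(\sigma D/\sqrt N+\delta\theta D/N)$ after $N$ stages of root-mean-square staleness at most $\theta$. If no device has more than two thirds of the weight, we also prove a matching lower bound for randomized first-order algorithms with any dimension-independent amount of local computation. Together, the bounds give the minimax error of every pattern up to a universal constant. The scheme needs no knowledge of future losses. The lower bound requires a large dimension and a large smoothness constant, so optimality is among guarantees that depend on neither.**

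***Index Terms*—Auxiliary dataset, communication complexity, epoch adjustment, federated learning, packet loss.**

## I. Introduction

Federated learning (FL) at the network edge runs over unreliable links. Fading and handovers can silence an end device for many rounds. Since the data are not identically distributed, the remaining devices cannot simply stand in for it.

Xiang et al. [1] address this problem by adjusting the number of local epochs and letting the edge server co-train on an auxiliary dataset. Their analysis assumes that all uploads arrive, and it improves reliability indirectly by reducing the number of rounds. It leaves open the underlying question: *when uploads really are lost, how far can server data and local epochs make up for them?*

The two remedies do not combine in an obvious way. Auxiliary data approximate the average of all devices, and may approximate the devices that happen to be heard much less well. Local epochs move the devices to different models, whereas the auxiliary gradient predicts their average gradient only at a common model. Waiting for every device avoids both difficulties, but then one long outage halts training.

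We answer the question for smooth convex objectives with exact gradients, device divergence $\delta$, and auxiliary divergence $\sigma\le\delta$. The contributions are as follows.

1) We design a loss-tolerant co-training scheme (LTC). After $N$ stages, lost uploads add only a term of order $1/N$ to its error, although the term due to the auxiliary data is of order $1/\sqrt N$ (Theorem 1).
2) We prove a lower bound for each fixed loss pattern, provided that no device has weight above $2/3$. It holds for large dimension and smoothness constant, even if the algorithm knows the pattern and every device can use the auxiliary data (Theorem 2).
3) Under the same conditions, we obtain an explicit formula for the minimax error of every pattern, up to a universal constant. LTC reaches accuracy $\Delta$ no later than any algorithm that foresees the losses can guarantee a fixed fraction of $\Delta$ (Theorem 3).
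4) We deduce a validity condition for auxiliary data, the optimal rate for a family of power-law outage patterns, and a reliability bound for random losses.

Section II reviews earlier work, and Section III gives the model. Section IV presents LTC. Section V establishes its optimality, and Section VI concludes. The longer proofs are in the appendices.

## II. Related Work

Several works study local computation over reliable links. In [2], Wang et al. use gradient divergence to tune the number of local steps, and [1] builds on their bound. In [3], Arjevani and Shamir prove round lower bounds for a structured class of algorithms. They note an $\Omega(\delta/\Delta)$ bound for nonsmooth objectives whose gradients differ by at most $\delta$, and they suggest Moreau smoothing for upper bounds in the nonsmooth case. In [4] and [5], Patel et al. analyze local SGD under first- and second-order heterogeneity.

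A second group of works uses auxiliary data. In [6], Zhao et al. share a small dataset with the devices, and in [7], Mai et al. train on it at the server. In [8], Yang et al. show that server data can restore learnability under incomplete participation. Chayti and Karimireddy [9] and Woodworth et al. [10] obtain speedups from a proxy objective under Hessian similarity, which we do not assume.

A third group treats missing devices. In [11], Gu et al. reuse stored updates under arbitrary unavailability and obtain optimal leading terms for gradient noise. In [12], Rodio and Neglia mix fresh and stale updates. Closest in form to our result is [13], where Tyurin expresses tight stochastic time complexities for arbitrary worker speeds through recursively defined stopping times. Similarity assumptions for asynchronous methods are examined in [14].

To our knowledge, these works do not determine the joint effect of auxiliary data and lost uploads. Our proofs borrow several tools. The upper bound uses estimate functions [15], gradient predictions [16], and a corrected proximal step like that of FedDyn [18]. Treating a convex mismatch as a regularizer is related to relative smoothness [17]. The lower bound uses distributed chains [3] and random rotations [19]. Its $1/\sqrt N$ term is the classical nonsmooth rate [20].

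## III. System Architecture and Preliminaries

### A. System Architecture

We consider one edge server and $m$ end devices. Device $i$ has weight $p_i>0$ and objective $F_i:\mathbb R^d\to\mathbb R$, where $\sum_i p_i=1$. The goal is to minimize $F=\sum_i p_iF_i$. The auxiliary dataset defines an objective $G$ at the server.

In round $t$, the server computes and sends messages, and then the devices compute and reply. Only the replies of a set $S_t$ arrive. We call $S=(S_1,\dots,S_R)$ the *loss pattern* and place no restriction on it. After round $R$, the server may compute again, and it outputs $\hat x$.

Each party accesses its objective through value and gradient queries. Algorithms may be randomized, and messages may be arbitrary. The number of queries must have a finite bound. This bound may depend on the pattern and on all parameters except $d$.

### B. Preliminaries

*Assumption 1:* The functions $F_1,\dots,F_m$ and $G$ are convex and have $\beta$-Lipschitz gradients.

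*Assumption 2:* $F$ has a minimizer $x^*$ with $\|x^*\|\le D$. We write $F^*=F(x^*)$.

*Assumption 3 (Gradient Divergence):* For some $0<\sigma\le\delta$,

$$\sum_i p_i\sup_x\|\nabla F_i(x)-\nabla F(x)\|^2\le\delta^2,\qquad \sup_x\|\nabla G(x)-\nabla F(x)\|\le\sigma .$$

Here $\sigma$ corresponds to $\delta^{(s)}$ in [1]. Our $\delta$ bounds the root mean square of the device divergences, whereas [1] and [2] use their mean.

The *smoothness-independent minimax error* of a pattern is

$$\mathcal E(S)=\sup_{\beta}\ \inf_{\text{algorithms}}\ \sup_{d,\ \text{instances}}\mathbb E\,[F(\hat x)-F^*].$$

The instances satisfy Assumptions 1–3, and the algorithm may know $S$ and all parameters.

*Definition 1 (Staleness):* Given integers $0=\tau_0<\tau_1<\cdots$, *stage* $k$ consists of rounds $\tau_{k-1}+1,\dots,\tau_k$. For $\tau_{k-1}\le t\le\tau_k$, the *age* of device $i$ is $A_i(k,t)=k-k'$. Here $k'$ is the stage of its last delivery in rounds $1,\dots,t$, and $k'=0$ if there was none. The *staleness* is

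$$A(k,t)=\Big(\sum_i p_iA_i(k,t)^2\Big)^{1/2}.$$

*Definition 2 (Closing Rule):* For a threshold $\theta\in(0,1]$, close stage $k$ at the first round $t>\tau_{k-1}$ with $A(k,t)\le\theta$. Let $n(\theta)$ be one plus the number of stages closed by round $R$, and put

$$\Gamma(S)=\sup_{0<\theta\le1}\ \min\left\{\frac{\sigma}{\sqrt{n(\theta)}},\ \frac{\delta\,\theta}{n(\theta)}\right\}.\tag{1}$$

We will show that $\mathcal E(S)$ is of order $D\,\Gamma(S)$ when $\max_i p_i\le 2/3$.

## IV. Loss-Tolerant Co-Training

LTC has a horizon $N$, a threshold $\theta$, and a switch $c\in\{0,1\}$. Co-training takes place in every stage when $c=1$. Define

$$\bar\theta=\theta+1-c,\qquad Q=\frac{\bar\theta D}{2\delta},\qquad P=\frac{2c\sigma\sqrt N+2\bar\theta\delta}{D}.\tag{2}$$

### A. The LTC Process in the Edge Server

The server stores a gradient sum $W$. For each device, it also stores a count $L_i$ of missed stages and a vector $Z_i$ that records the discrepancy between the device's models and its own.

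**Algorithm 1: LTC in the Edge Server.**

Set $W=0$, $L_i=0$, $Z_i=0$, and $H_0=\{1,\dots,m\}$. For $k=1,\dots,N$:

1. Let $o_i=0$ if $c=1$ and $i\in H_{k-1}$, and let $o_i=1$ otherwise. Put $L_i^+=L_i+o_i$.
2. Find $x_k$ such that
$$\Big\|c\nabla G(x_k)+Px_k+W-\frac1Q\sum_i p_iL_i^+(Z_i+L_ix_k)\Big\|\le c\sigma.\tag{3}$$
3. Set $Z_i\leftarrow Z_i-o_ix_k$ and $L_i\leftarrow L_i^+$. If $k=N$, leave the loop.
4. In each round of stage $k$, send $(x_k,Z_i,L_i)$ to every device $i$ not yet heard in this stage. Let $H_k$ be the set of devices heard before the stage closes.
5. For each $i\in H_k$ with reply $(y_i,g_i)$, set $W\leftarrow W+p_ig_i$, then $Z_i\leftarrow Z_i+L_iy_i$, and then $L_i\leftarrow0$.

Let $\bar x=\frac1N\sum_kx_k$ and $\lambda=Q/N$. Output a point $\hat x$ with

$$\|\nabla G(\hat x)+(\hat x-\bar x)/\lambda\|\le\sigma.\tag{4}$$

Conditions (3) and (4) are stopping tests for training on the auxiliary data with a quadratic penalty. When $c=0$, (3) is a linear equation.

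### B. The LTC Process in an End Device

**Algorithm 2: LTC in End Device $i$.**

1. If $L_i=0$, put $y_i=0$. Otherwise, run local epochs on $F_i(y)+\frac{1}{2QL_i}\|Z_i+L_iy\|^2$ until the current model $y_i$ satisfies
$$\|\nabla F_i(y_i)+(Z_i+L_iy_i)/Q\|\le\delta/\sqrt N.\tag{5}$$
2. Upload $y_i$ and $g_i=c\nabla F_i(x_k)+L_i\nabla F_i(y_i)$.

Devices keep no state, so a lost download can be treated as a lost upload. The number of epochs adjusts to the link history. With $c=1$, a device heard in the previous stage computes a single gradient. A returning device solves a problem of condition number at most $1+\beta Q/L_i$. Up to a logarithmic factor, this takes $\sqrt{1+\beta Q/L_i}$ accelerated gradient steps [15].

### C. Convergence Analysis

**Theorem 1:** *Let Assumptions 1–3 hold, and let $\theta>0$. If the stages satisfy $A(k,\tau_k)\le\theta$ for $1\le k<N$, then*

$$F(\hat x)-F^*\le\frac{2c\,\sigma D}{\sqrt N}+\frac{5\bar\theta\,\delta D}{2N}.\tag{6}$$

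*The number of queries is bounded independently of $d$.*

*Proof:* See Appendix A. □

The main idea concerns the share of $G$ that represents silent devices. No upload matches this share, and treating it as a gradient error would incur a cost in every stage. However, the objective of a silent device is convex. It can therefore remain in the estimate function as a regularizer until the device returns. The returning device then makes up its missed stages with one proximal problem.

For a target accuracy $\Delta$, LTC uses the closing rule with

$$\epsilon=\frac{\Delta}{5D},\qquad\theta=\min\Big\{1,\frac{\sigma^2}{\delta\epsilon}\Big\},\qquad N=\Big\lceil\frac{\delta\theta}{\epsilon}\Big\rceil,\qquad c=\mathbf 1\{\theta<1\}.\tag{7}$$

None of these parameters depends on the loss pattern.

## V. Optimality Results

### A. A Lower Bound for Every Pattern

Theorem 1 uses staleness that is small at the end of each stage. The converse uses staleness that is still large one round earlier.

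**Theorem 2:** *Let $\max_ip_i\le2/3$ and $\theta\in(0,1]$. Suppose that $0=\tau_0<\dots<\tau_n=R+1$ and $A(k,\tau_k-1)\ge\theta$ for $k=1,\dots,n$. Then there is a finite $\beta$ such that every algorithm has an instance satisfying Assumptions 1–3 on which*

$$\mathbb E\,[F(\hat x)-F^*]\ge\frac{D}{4000}\min\Big\{\frac{\sigma}{\sqrt n},\ \frac{\delta\theta}{n}\Big\}.$$

*This remains true if every device may also query $G$.*

*Proof:* See Appendices B and C. □

**Theorem 3:** *Let $\max_ip_i\le2/3$. For every loss pattern,*

$$\frac{D\,\Gamma(S)}{4000}\le\mathcal E(S)\le5D\,\Gamma(S).\tag{8}$$

*Moreover, under Assumptions 1–3, LTC with parameters (7) has error at most $\Delta$ whenever it stops. If it has not stopped after round $R$, then $\mathcal E(S)>\Delta/20000$.*

*Proof:* Fix $\theta$, take the stages of the closing rule, and put $\tau_{n(\theta)}=R+1$. If $\tau_k-1>\tau_{k-1}$, then stage $k$ did not close at round $\tau_k-1$, so $A(k,\tau_k-1)>\theta$. Otherwise all ages are at least one, so $A(k,\tau_k-1)\ge1\ge\theta$. Theorem 2 now gives the left inequality in (8).

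Next take the parameters (7). If $c=1$, then $N\ge\delta\theta/\epsilon=\sigma^2/\epsilon^2$, and (6) is at most $4.5\epsilon D$. If $c=0$, then $\bar\theta=2$ and $N\ge\delta/\epsilon$, and (6) is at most $5\epsilon D=\Delta$.

LTC stops once $N-1$ stages have closed. If it has not stopped, then

$$n(\theta)\le N-1<\delta\theta/\epsilon\le\sigma^2/\epsilon^2.$$

Hence $\Gamma(S)>\epsilon$, which proves the last claim. In particular, LTC with $\epsilon=\Gamma(S)$ stops by round $R$. This proves the right inequality in (8). □

### B. Validity of the Auxiliary Dataset

The condition in [1, Lemma 5] asks that $\sigma$ be below a fraction of $\delta$ determined by the step size. For the minimax error, the relevant condition involves the target accuracy and is, up to a constant,

$$\sigma^2<\frac{\delta\Delta}{5D}.\tag{9}$$

If (9) fails, the parameters (7) are the same as for $\sigma=\delta$. By Theorem 3, the dataset is then no more valuable on any pattern than one with divergence $\delta$, up to a constant factor in accuracy.

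If (9) holds, about $(\sigma D/\Delta)^2$ stages suffice, and each may close at staleness about $\sqrt N\sigma/\delta$. Thus the missing devices may perturb the aggregate gradient by an amount of order $\sqrt N\sigma$, although the auxiliary data are accurate to $\sigma$.

### C. Performance Under Long Outages and Random Losses

**Corollary 1:** *Fix $\alpha>2$. For each $j=0,\dots,\lceil\log_2R\rceil$, let two devices have weights proportional to $2^{-\alpha j}$ and be heard exactly in the rounds divisible by $2^j$. If $\sigma\sqrt R\le\delta\le\sigma R^{\alpha/2}$, then, with constants depending only on $\alpha$,*

$$\mathcal E(S)=\Theta\left(D\Big(\frac{\sigma}{\sqrt R}\Big)^{\frac{\alpha-2}{\alpha-1}}\Big(\frac{\delta}{R}\Big)^{\frac1{\alpha-1}}\right).$$

*Proof:* Let $s$ be the largest power of two not exceeding $(\delta/(\sigma\sqrt R))^{2/(\alpha-1)}$, a number in $[1,R]$. Put $n=1+\lfloor R/s\rfloor$, $\tau_k=ks$ for $k<n$, and $\tau_n=R+1$.

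At the end of each stage $k<n$, class $j$ has age zero if $2^j\le s$, and age at most $2^j/s$ otherwise. The staleness is therefore $O(s^{-\alpha/2})$. At time $\tau_k-1$, for every $k\le n$, the class with $2^j=s$ has age one, so the staleness is $\Omega(s^{-\alpha/2})$.

Apply Theorem 1 with $c=1$ and $N=n$, and apply Theorem 2. By the choice of $s$, both $\sigma D\sqrt{s/R}$ and $\delta Ds^{1-\alpha/2}/R$ have the stated order. □

For example, let $\alpha=3$ and $\delta=\sigma R$. The optimal error is then $\Theta(\sigma DR^{-1/4})$. Ignoring the devices leaves error $\Omega(\sigma D)$, by Theorem 2 with no rounds. Ignoring $G$ also leaves error $\Omega(\delta D/R)=\Omega(\sigma D)$: apply Theorem 2 with one-round stages and auxiliary divergence $\delta$, and then replace $G$ by $F$. The combination is thus polynomially better than either resource alone.

**Corollary 2:** *Suppose that each upload is lost with probability at most $q\in(0,1)$, conditionally on the previous rounds. With probability at least $1-\xi$, LTC with parameters (7) stops within*

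$$N+\frac{2N\ln(4/\theta)+2\ln(1/\xi)}{\ln(1/q)}$$

*rounds, regardless of the number of devices.*

*Proof:* A stage begins with squared staleness at most $(1+\theta)^2\le4$. By Markov's inequality, its length $T$ satisfies $\mathbb P(T>t)\le4q^t/\theta^2$, conditionally on the past. Hence $Y=q^{-(T-1)/2}$ satisfies $\mathbb P(Y>y)\le4/(\theta y)^2$, and its conditional mean is at most $4/\theta$. Apply Markov's inequality to the product of these variables over the $N-1$ stages. □

Corollary 2 is only an upper bound. Theorem 2 chooses the objectives after the pattern is fixed, so it does not establish optimality for random patterns.

## VI. Conclusion

We have determined, up to a universal constant, the smoothness-independent minimax error of convex FL on every loss pattern, when $\sigma\le\delta$ and no device has weight above $2/3$. An online scheme attains it by closing stages according to staleness, co-training at the server, and assigning extra epochs to returning devices.

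The smoothness constant of our hard instances grows at least exponentially with the number of stages. For a fixed moderate $\beta$, smaller errors can be possible, and we do not determine the optimal dependence on $\beta$. Stochastic gradients and nonconvex objectives are also outside our results.

## Appendix A: Proof of Theorem 1

*1) The Steps Are Well Defined:* In stage $k$, $L_i^+$ equals $1-c$ plus the age of device $i$ at the end of stage $k-1$. For $k=1$, that age is taken to be zero. Hence $\sum_ip_i(L_i^+)^2\le\bar\theta^2$, and (2) gives

$$P-\frac1Q\sum_ip_i(L_i^+)^2\ge\frac{2c\sigma\sqrt N}{D}.\tag{10}$$

The coefficient of $x_k$ in (3) is $P-\frac1Q\sum_ip_iL_i^+L_i$. It is positive for $c=1$ by (10). For $c=0$, it is at least $1/Q$, since $L_i^+=L_i+1$.

All subproblems are therefore smooth and strongly convex. Also, $\|\nabla F_i(0)\|\le\beta D+\delta/\sqrt{p_i}$ and $\|\nabla G(0)\|\le\beta D+\sigma$. By induction over the stages, all stored vectors and all query counts have bounds independent of $d$.

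*2) The Estimate Function:* For the analysis, give each device a list of weighted points. In Step 3, add $x_k$ with weight $1-o_i$. In Step 5, add $y_i$ with weight $L_i$, before $L_i$ is reset. Let $C_i$ be the weighted sum of the values of $F_i$ on the list. After Step 3 of stage $k$, the list has total weight $k-L_i$ and weighted sum $\sum_{s\le k}x_s+Z_i$.

Also keep an affine function $T_i$, initially zero. In Step 5, for $i\in H_k$, add to it $c$ times the tangent of $F_i$ at $x_k$ and $L_i$ times the tangent at $y_i$. Then $\sum_ip_i\nabla T_i=W$. Counting weights shows that, after Step 3 of stage $k$,

$$T_i+cF_i\le(k-L_i)F_i.\tag{11}$$

Using the state at that moment, define

$$\Phi_k(u)=\frac P2\|u\|^2+\sum_ip_i\Big[cF_i(u)+T_i(u)-C_i-\frac{\|Z_i+L_iu\|^2}{2Q}\Big].$$

Let $\bar\Phi_k\le\Phi_k$ be obtained by replacing each term $F_i(u)$ with its tangent at $x_k$. This is a quadratic whose curvature is bounded below by (10). Step 3 leaves $Z_i+L_ix_k$ unchanged, so (3) and Assumption 3 give $\|\nabla\bar\Phi_k(x_k)\|\le2c\sigma$. For both values of $c$, it follows that

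$$\bar\Phi_k(u)\ge\Phi_k(x_k)-c\sigma D/\sqrt N\quad\text{for all }u.\tag{12}$$

*3) One Stage:* We claim that

$$\Phi_{k+1}(x_{k+1})\ge\bar\Phi_k(x_{k+1})-\frac{Q\delta^2}{2N}.\tag{13}$$

Put $u=x_{k+1}$ and compare the brackets device by device. Below, $Z_i$ and $L_i$ denote the values in $\Phi_k$.

If $i\notin H_k$, then $T_i$ and $C_i$ do not change. The squared norm does not change either, because $Z_i-u+(L_i+1)u=Z_i+L_iu$. The tangent is replaced by $F_i(u)$, which cannot decrease the bracket.

If $i\in H_k$, the tangent at $x_k$ moves into $T_i$, and the term $cF_i(u)$ cancels the amount $cF_i(x_{k+1})$ added to $C_i$. Write $Z'=Z_i+L_iy_i$ and $v=L_i(u-y_i)$. The remaining change is

$$\langle\nabla F_i(y_i),v\rangle+\frac{\|Z'+v\|^2-\|Z'\|^2}{2Q}=\Big\langle\nabla F_i(y_i)+\frac{Z'}Q,\,v\Big\rangle+\frac{\|v\|^2}{2Q}.$$

This is zero if $L_i=0$. Otherwise, it is at least $-Q\delta^2/(2N)$ by (5). This proves (13).

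Since $\Phi_1(x_1)=\frac P2\|x_1\|^2\ge0$, inequalities (12) and (13) give

$$\Phi_N(x^*)\ge-c\sigma D\sqrt N-Q\delta^2/2.\tag{14}$$

*4) The Output:* Using the final state, let $z_i=\bar x+(Z_i+L_ix^*)/N$. Jensen's inequality gives $C_i+L_iF_i(x^*)\ge NF_i(z_i)$. Put $\Psi_i(x)=F_i(x)+\|x-\bar x\|^2/(2\lambda)$. Then (11) and (14) yield

$$\sum_ip_i\Psi_i(z_i)\le F^*+\frac1N\Big(\frac{PD^2}2+c\sigma D\sqrt N+\frac{Q\delta^2}2\Big).$$

By (4), $\nabla\Psi_i(\hat x)=\nabla F_i(\hat x)-\nabla F(\hat x)+e$, where $e$ does not depend on $i$ and $\|e\|\le2\sigma$. Thus $\sum_ip_i\|\nabla\Psi_i(\hat x)\|^2\le\delta^2+4\sigma^2\le5\delta^2$. Each $\Psi_i$ is $1/\lambda$-strongly convex, so

$$F(\hat x)\le\sum_ip_i\Psi_i(\hat x)\le\sum_ip_i\Psi_i(z_i)+\frac{5Q\delta^2}{2N}.$$

Substituting (2) gives (6). □

## Appendix B: A Flow Through the Outages

We use nonnegative flows on forward edges $a\to b$, where $a<b$. Each edge is owned by one device, and parallel edges are allowed. An edge *crosses cut $q$* if $a\le q<b$. Let $f_i(j)$ be the total flow on the edges of device $i$ incident with node $j$. The *load* of node $j$ is

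$$\rho_j=\Big(\sum_if_i(j)^2/p_i\Big)^{1/2}.$$

**Lemma 1:** *Under the hypotheses of Theorem 2, put $J=3n+1$, $K=46n/\theta$, and $\pi(t)=3k+2$ for $\tau_k\le t<\tau_{k+1}$. There is a unit flow from node $1$ to node $J$ such that:*

*(a) for each $t\le R$ and $i\in S_t$, some cut $q\in[\pi(t-1),\pi(t)]$ is crossed by no edge of device $i$;*

*(b) $\sum_j\rho_j\le K$.*

*Proof:* We first find a flow on the stage boundaries and then subdivide its edges.

*1) A Flow of Small Load:* On nodes $0,\dots,n$, allow an edge $a\to b$ owned by $i$ if $i\notin S_t$ for all $\tau_a<t<\tau_b$. If $A_i(k,\tau_k-1)=a\ge1$, then $i$ may own $k-a\to k$. In particular, each step $k-1\to k$ has a possible owner. We show that some unit flow from $0$ to $n$ has total load at most $13n/\theta$.

The total load is the maximum of $\sum_{i,a}r_{i,a}f_i(a)$ over all $r\ge0$ with $\sum_ip_ir_{i,a}^2\le1$ for each $a$. By the minimax theorem, it suffices to fix such an $r$ and bound the distance from $0$ to $n$ when an edge $a\to b$ of device $i$ has length $r_{i,a}+r_{i,b}$.

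Let $\ell_k$ be the distance from $0$ to $k$. Put $M_k=\max_{a\le k}\ell_a$ and $\mu_k=M_k-M_{k-1}$. For each device, consider the maximal intervals $I=[a,b]$ for which it may own $a\to b$, and write $|I|=M_b-M_a$. The device may own every edge within $I$, and two of its maximal intervals share at most an endpoint.

Let $s$ lie in the left half of $[M_a,M_b]$, and let $s'$ be its mirror image about the midpoint. For almost every $s$, there are indices $a<k\le k'\le b$ with $M_{k-1}<s<M_k$ and $M_{k'-1}<s'<M_{k'}$. Then $M_{k'}=\ell_{k'}$, so

$$s'-s\le\ell_{k'}-\ell_{k-1}\le r_{i,k-1}+r_{i,k'}.$$

Squaring and integrating over $s$ gives $|I|^3/6\le2\sum_{a<k\le b}\mu_k(r_{i,k-1}^2+r_{i,k}^2)$. Summing over intervals and devices, we obtain

$$\sum_ip_i\sum_I|I|^3\le24M_n.\tag{15}$$

For a bound in the other direction, we use a rising-sun argument. Put $\kappa=8/\theta$, and call $k\ge1$ a *record* if $M_k-\kappa k\ge M_a-\kappa a$ for all $a<k$. The running maximum of $M_k-\kappa k$ increases only at records, and then by at most $\mu_k$. Hence the sum of $\mu_k$ over the records is at least $M_n-\kappa n$.

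At a record $k$, a device with $A_i(k,\tau_k-1)=a\ge1$ has a maximal interval $I\supseteq[k-a,k]$, and $|I|\ge\kappa a$. Writing $|I|^3=\sum_{[k-1,k]\subseteq I}\mu_k|I|^2$, we conclude that

$$\sum_ip_i\sum_I|I|^3\ge\kappa^2\theta^2(M_n-\kappa n)=64\,(M_n-8n/\theta).$$

Together with (15), this gives $\ell_n\le M_n\le13n/\theta$.

*2) Subdivision:* Since $\max_ip_i\le2/3$, the devices can be split into groups $\mathcal A$ and $\mathcal B$ of weight at least $1/3$ each. Replace an edge $a\to b$ of device $i$ as follows.

- If $i\in\mathcal A$, use $3a+1\to3b$, owned by $i$, followed by $3b\to3b+1$, shared by $\mathcal B$.
- If $i\in\mathcal B$, use $3a+1\to3a+2$, shared by $\mathcal A$, followed by $3a+2\to3b+1$, owned by $i$.

A shared edge consists of parallel edges, with the flow divided in proportion to the weights in the group.

The unshared edges have total load at most $39n/\theta$. There are $2n$ possible shared links. Each carries flow at most one and adds at most $\sqrt3$ to the loads of two nodes. This proves (b).

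For (a), let $i\in S_t$. If $\tau_k<t<\tau_{k+1}$, then $i$ owned no original edge with $a\le k<b$, so $q=3k+2$ works. If $t=\tau_k$, then $i$ owned no original edge with $a<k<b$. In this case, take $q=3k$ for $i\in\mathcal A$ and $q=3k+1$ for $i\in\mathcal B$. □

## Appendix C: Proof of Theorem 2

Take the flow $(f_e)$ of Lemma 1 and orthonormal vectors $v_1,\dots,v_J\in\mathbb R^d$. Define

$$\nu_j=\frac12\Big(\frac1J+\frac{\rho_j}K\Big),\qquad s_j(x)=\frac{\langle v_j,x\rangle}{\sqrt{\nu_j}}.$$

Then $\sum_j\nu_j\le1$, $\sum_j\rho_j^2/\nu_j\le2K^2$, and $\|\nabla s_j\|\le B:=\sqrt{8n}$.

*1) The Objectives:* Let $\phi(t)$ equal $0$ for $t\le-1$, $(t+1)^2/4$ for $|t|\le1$, and $t$ for $t\ge1$. For $\omega>0$, put $\Pi(z,\omega)=\omega\phi(z/\omega)$. This function is jointly convex, with $\partial_z\Pi\in[0,1]$ and $\partial_\omega\Pi\in[0,1/4]$. It satisfies $z_+\le\Pi\le z_++\omega/4$, and $\Pi=z_+$ when $|z|\ge\omega$.

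Let $\varepsilon>0$ be sufficiently small, and put $\eta_j=\varepsilon^{3(J+1-j)}$ for $0\le j\le J$. Constants in $O(\varepsilon)$ may depend on the flow and the weights, but not on $x$ or $d$. Define

$$\chi_a(s)=\Pi(s+2\eta_a,\eta_a)-2\eta_a,\qquad h(s)=\Pi(|s|-2\eta_0,\eta_0),\qquad Y_b=\sum_{j\ge b}h(s_j).$$

Both $\chi_a$ and $h$ are convex and 1-Lipschitz. We have $\chi_a(s)\ge\max\{s,-2\eta_a\}$, and $\chi_a(s)=s$ for $s\ge-\eta_a$. Also, $h(s)\ge|s|-2\eta_0$, and $h(s)=0$ for $|s|\le\eta_0$.

For an edge $e=(a\to b)$, put

$$z_e=\chi_a(s_a)-s_b,\qquad\omega_e=\eta_b+\varepsilon Y_b,\qquad\psi_e^\pm=\Pi(z_e\pm2\eta_b,\omega_e).$$

The preliminary objectives are

$$\tilde F_i=-s_1+\frac1{p_i}\sum_{e\text{ owned by }i}f_e\psi_e^-,\qquad \tilde G=-s_1+s_J+\sum_ef_e\psi_e^+.$$

They are convex because $\Pi$ is convex and nondecreasing in both arguments. Their gradients are bounded and Lipschitz, with constants independent of $d$. Write $\tilde F=\sum_ip_i\tilde F_i$. Flow conservation gives $\sum_ef_e(s_a-s_b)=s_1-s_J$, so

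$$\tilde G=\sum_ef_e(\psi_e^+-s_a+s_b),\qquad\tilde F\ge-s_J-O(\varepsilon).\tag{16}$$

The point $x^\circ=\sum_j\sqrt{\nu_j}\,v_j$ has norm at most one, and all $s_j(x^\circ)=1$. Hence $\tilde F(x^\circ)\le-1+O(\varepsilon)$.

*2) What the Objectives Reveal:* For $q\ge1$, let $U_q$ be the open set on which $|s_j|<\eta_0$ for all $j>q$. On $U_q$, the terms of an edge with $b\le q$ depend only on $s_1,\dots,s_q$.

If $b>q$, then $\omega_e=\eta_b$ and $z_e\ge-2\eta_a-\eta_0\ge-\eta_b$ on $U_q$. Thus

$$\psi_e^+-s_a+s_b=\chi_a(s_a)-s_a+2\eta_b.$$

If also $a>q$, this expression is constant and $\psi_e^-=0$. Therefore, on $U_q$:

- $\tilde G$ depends only on $s_1,\dots,s_q$;
- the same holds for $\tilde F_i$ if no edge of $i$ crosses cut $q$.

*3) Device Divergence:* Up to $O(\varepsilon)$, the coefficient of $v_j$ in $\nabla(\tilde F_i+s_1)$ has magnitude at most $f_i(j)/(p_i\sqrt{\nu_j})$. The Lipschitz constants of the functions $\tilde F_i+s_1$ therefore have weighted root mean square at most $\sqrt2K+O(\varepsilon)$. Subtracting their average $\tilde F+s_1$ at most doubles this bound. The device divergence is thus at most $3K$.

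*4) Auxiliary Divergence:* At any point,

$$\nabla\tilde G-\nabla\tilde F=\nabla s_J+\sum_ef_e\gamma_e\nabla z_e+O(\varepsilon),$$

where

$$\gamma_e=\phi'\Big(\frac{z_e+2\eta_b}{\omega_e}\Big)-\phi'\Big(\frac{z_e-2\eta_b}{\omega_e}\Big),\qquad 0\le\gamma_e\le\min\Big\{1,\frac{2\eta_b}{\omega_e}\Big\}.$$

Let $k\in\{1,\dots,J\}$ be the largest index with $Y_k>\varepsilon\eta_k$, and let $k=0$ if there is none. The edges fall into three classes.

- **Edges with $b<k$.** Here $Y_b\ge Y_k>\varepsilon^{-2}\eta_b$, so $\gamma_e\le2\varepsilon$.
- **Edges with $a>k$.** Here $Y_b\le Y_a\le\varepsilon\eta_a$, so $|s_a|,|s_b|\le3\varepsilon\eta_a$. It follows that $\gamma_e=1$ and $\nabla z_e=\nabla s_a-\nabla s_b$. By flow conservation, $\nabla s_J$ plus the contribution of these edges is a convex combination of the vectors $\nabla s_j$. Its norm is at most $B$.
- **Edges with $a\le k\le b$.** Each crosses cut $k-1$ or cut $k$, so their total flow is at most two. Each has $\|\nabla z_e\|\le\sqrt2B$.

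Consequently, $\|\nabla\tilde G-\nabla\tilde F\|\le(1+2\sqrt2)B+O(\varepsilon)\le12\sqrt n$ everywhere. Now fix $\varepsilon$ small enough for all the preceding bounds, and so that $\tilde F(x^\circ)\le-0.9$ and $\tilde F\ge-0.1$ whenever $|s_J|<\eta_0$.

*5) Localization:* Choose a smooth radial function $\zeta$ with values in $[0,1]$ that equals one for $\|x\|\le2$, vanishes for $\|x\|\ge3$, and satisfies $\|\nabla\zeta\|\le2$. Define

$$F_i=\zeta\tilde F_i+\Lambda\phi(\|x\|-2),\qquad G=\zeta\cdot(\tilde G-\tilde G(0))+\Lambda\phi(\|x\|-2).$$

The function $\phi(\|x\|-2)$ is convex and vanishes on the unit ball. Its Hessian is at least $I/4$ for $2<\|x\|<3$. We can therefore choose $\Lambda$, independently of $d$, so that all objectives are convex and $F\ge0$ for $\|x\|\ge2$. Their smoothness constant is independent of $d$.

Now $F^*\le-0.9$, and every minimizer has norm at most two. Any point with $\|x\|\ge2$ or $|s_J|<\eta_0$ has error at least $0.8$.

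Since $\tilde F_i(0)=0$, localization increases each divergence by a factor of at most $1+2\cdot3=7$. The device and auxiliary divergences are thus at most $966n/\theta$ and $84\sqrt n$, respectively.

*6) Randomized Algorithms:* Draw $v_1,\dots,v_J$ as a uniformly random orthonormal system. *Truncating an objective at $q$* means setting $s_j=0$ for $j>q$ in its formula. Consider a simulated run with the following answers.

- Server queries made after round $t\ge0$, and before the next replies, are answered with truncation at $\pi(t)$.
- Queries of device $i$ in round $t$ are answered with truncation at the cut $q_{i,t}$ that Lemma 1(a) gives for its first delivery at or after round $t$.

A device with no further delivery cannot affect the output and is ignored. The cuts $q_{i,t}$ are nondecreasing in $t$ and at least $\pi(t-1)$. They are at most $\pi(t)$ when $i\in S_t$.

By induction, a query answered with truncation at $q$ depends only on the algorithm's random seed and $v_1,\dots,v_q$. The same holds for the output, with $q=\pi(R)=3n-1<J$. Conditionally on this information, each $v_j$ with $j>q$ is uniform on the unit sphere of a subspace of dimension $d-q$. For such a point $x$ with $\|x\|\le3$, Markov's inequality gives

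$$\mathbb P(x\notin U_q)\le\frac{9JB^2}{\eta_0^2(d-J)}.$$

The number of queries is bounded independently of $d$. For large $d$, with probability at least $5/8$, every query and the output either has norm above three or lies in its set $U_q$.

On this event, Step 2 shows that all simulated answers are correct, including any answers about $G$ given to devices. The real run then coincides with the simulated run, and its error is at least $0.8$. The expected error is therefore at least $1/2$ for some fixed choice of the $v_j$.

Finally, replace every objective $f$ by $x\mapsto\chi f(2x/D)$, where

$$\chi=\frac D{2000}\min\Big\{\frac\sigma{\sqrt n},\frac{\delta\theta}n\Big\}.$$

Assumptions 1–3 now hold, and the expected error is at least $\chi/2$. □

## References

[1] T. Xiang, Y. Bi, X. Chen, Y. Liu, B. Wang, X. Shen, and X. Wang, "Federated learning with dynamic epoch adjustment and collaborative training in mobile edge computing," *IEEE Trans. Mobile Comput.*, 2024, doi: 10.1109/TMC.2023.3288392.

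[2] S. Wang et al., "When edge meets learning: Adaptive control for resource-constrained distributed machine learning," in *Proc. IEEE INFOCOM*, 2018.

[3] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," in *Proc. NeurIPS*, 2015.

[4] K. K. Patel et al., "The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication," in *Proc. COLT*, 2024.

[5] K. K. Patel et al., "What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity," 2026, *arXiv:2607.14731*.

[6] Y. Zhao et al., "Federated learning with non-IID data," 2018, *arXiv:1806.00582*.

[7] V. S. Mai, R. J. La, and T. Zhang, "Federated learning with server learning: Enhancing performance for non-IID data," 2022, *arXiv:2210.02614*.

[8] H. Yang et al., "Understanding server-assisted federated learning in the presence of incomplete client participation," in *Proc. ICML*, 2024.

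[9] E. M. Chayti and S. P. Karimireddy, "Optimization with access to auxiliary information," 2022, *arXiv:2206.00395*.

[10] B. Woodworth, K. Mishchenko, and F. Bach, "Two losses are better than one: Faster optimization using a cheaper proxy," in *Proc. ICML*, 2023.

[11] X. Gu, K. Huang, J. Zhang, and L. Huang, "Fast federated learning in the presence of arbitrary device unavailability," in *Proc. NeurIPS*, 2021.

[12] A. Rodio and G. Neglia, "FedStale: Leveraging stale client updates in federated learning," 2024, *arXiv:2405.04171*.

[13] A. Tyurin, "Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics," 2024, *arXiv:2408.04929*.

[14] A. Tyurin, "Bridging the gap between homogeneous and heterogeneous asynchronous optimization is surprisingly difficult," 2026, *arXiv:2609.17483*.

[15] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.

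[16] A. Rakhlin and K. Sridharan, "Online learning with predictable sequences," in *Proc. COLT*, 2013.

[17] H. H. Bauschke, J. Bolte, and M. Teboulle, "A descent lemma beyond Lipschitz gradient continuity: First-order methods revisited and applications," *Math. Oper. Res.*, vol. 42, no. 2, 2017.

[18] D. A. E. Acar et al., "Federated learning based on dynamic regularization," in *Proc. ICLR*, 2021.

[19] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Proc. NeurIPS*, 2016.

[20] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
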